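# The Trotter–Lie Sum and the Variational Sum of Skew-Adjoint Operators Are Independent

Claude

*Autonomous unpublished manuscript*

Two maximal monotone operators can be added through their Yosida approximations (the variational sum) or through the product of their semigroups (the Trotter–Lie sum). The two sums agree in the classical cases. We show that for skew-adjoint operators they are in general unrelated.

Let $L\ge0$ be a self-adjoint operator on a separable complex Hilbert space, whose spectrum contains a half-line. Prescribe a strongly continuous semigroup of linear isometries and another of linear contractions. We construct an arbitrarily small form perturbation $M$ of $L$ such that the Trotter–Lie sum of $iL$ and $-iM$ generates the first semigroup and their variational sum generates the second. The two sums also exist and differ for the one-dimensional Dirac operator with an explicit potential. In the positive direction, a variational sum of skew-adjoint operators that generates isometries is recovered by every product formula with quadratic damping.

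*Keywords:* maximal monotone operator, variational sum, Yosida approximation, graph-convergence, Trotter product formula, Feynman integral, Dirac operator.

*2020 Mathematics Subject Classification:* 47H05, 47D06, 47B25, 81Q10.

## 1. Two generalized sums, an introduction

Let $H$ be a separable complex Hilbert space. Monotonicity refers to the real scalar product $\operatorname{Re}\langle\cdot,\cdot\rangle$. For a maximal monotone operator $A$ we write
$$J^A_\lambda:=(I+\lambda A)^{-1},\qquad A_\lambda:=\lambda^{-1}(I-J_\lambda^A),\qquad A_0:=A .$$
A *generator* is a densely defined linear maximal monotone operator $C$, so that $e^{-tC}$ is a contraction semigroup. It is *conservative* if $\operatorname{Re}\langle Cx,x\rangle=0$ on its domain, that is, if the $e^{-tC}$ are isometries.

When $A+B$ is not maximal, two substitutes are in use. Attouch, Baillon and Théra [1] introduced the *variational sum*
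$$A\underset{v}{+}B:=\operatorname{graph-}\liminf\,(A_\lambda+B_\mu),\qquad \lambda,\mu\ge0,\quad 0<\lambda+\mu\to0 .$$
It is a closed monotone operator; see [6] for later work. The second substitute comes from Trotter [14] and was developed by Chernoff [3]. Two generators $A,B$ have the generator $C$ as their *Trotter–Lie sum*, written $A\underset{T}{+}B=C$, if
$$\big(e^{-tA/n}e^{-tB/n}\big)^n\longrightarrow e^{-tC}. \tag{1.1}$$
All product formulas are understood in the strong sense, uniformly for bounded $t\ge0$. If $A\underset{v}{+}B$ is a generator $D$, then (Proposition 2.3)
$$\big(J^A_{t/n}J^B_{t/n}\big)^n\longrightarrow e^{-tD}. \tag{1.2}$$
For skew-adjoint operators, (1.1) underlies Nelson's definition of the Feynman integral [12], and (1.2) underlies the modified Feynman integral of Lapidus [11]; see [8]. This leads to the question:

*If the Trotter–Lie sum exists and the variational sum is a generator, are they the same operator?*

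The answer is yes in the known cases.

- If $\overline{A+B}$ is a generator, both sums equal it ([14], [1; Theorem 6.1]).
- For subdifferentials of proper lower semicontinuous convex functions with intersecting domains, both procedures lead to $\partial(f+g)$ (Kato and Masuda [9], [1; Theorem 7.2]).
- If $A=iL$ and $B=iK$, where $L,K\ge0$ have a densely defined form sum, then (1.2) gives the group of the form sum [11]. The products in (1.1) converge to the same group in $L^2_{\rm loc}(dt)$ (Exner, Neidhardt and Zagrebnov [5]), so they can have no other limit.

Section 8 of [1] shows that approximations tailored to a given pair can produce other limits, and [3] describes various pathologies of the Trotter–Lie sum. We know of no earlier pair for which (1.1) and (1.2) both converge and give different semigroups.

Our main result, Theorem 4.1, determines all pairs of generators $(C,D)$ that arise from skew-adjoint $A$ and $B$. A strong limit of unitary operators is an isometry, so $C$ must be conservative. In infinite dimension this is the only restriction. Moreover, we may fix $A=iL$ in advance, for any $L\ge0$ whose spectrum contains a half-line, and take $B=-iM$ with $M$ as close to $L$ as we wish in the sense of forms. For example, with $L=-\Delta$ there is an $M$ for which (1.1) gives the free Schrödinger group and (1.2) gives the heat semigroup.

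Section 2 contains the convergence criteria. Section 3 shows that a conservative variational sum of skew-adjoint operators is shared by a whole class of schemes. The main theorem is proved in section 4. In section 5 we treat the Dirac operator on the line with a potential that behaves like $c/(x\log(1/|x|))$ at the origin. For $c>1/2$, the Trotter–Lie sum lets waves cross the origin and the variational sum reflects them completely.

## 2. Graph-convergence and product formulas

We use the standard properties of maximal monotone operators [2] and the following form of Chernoff's theorem.

**Theorem 2.1.** [3], [4; Chapter 1, Theorem 6.5] *Let $F(\tau)$, $\tau>0$, be linear contractions and let $C$ be a generator. Suppose that for each $x$ in a core of $C$ there are $u_\tau\to x$ with $\tau^{-1}(I-F(\tau))u_\tau\to Cx$ as $\tau\to0$. Then $F(t/n)^n\to e^{-tC}$. If the assumption holds along a sequence $\tau_l\to0$, then $F(\tau_l)^{\lfloor t/\tau_l\rfloor}\to e^{-tC}$.*

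**Definition 2.2.** Let $A,B$ be generators. A pair $(x,y)\in H\times H$ has *property* (T) if there are $u_\tau\to x$ such that
$$\tau^{-1}\big(u_\tau-e^{-\tau A}e^{-\tau B}u_\tau\big)\to y\qquad(\tau\to0).$$
It has *property* (V) if there are $a_\nu\in\operatorname{dom}A$ and $b_\nu\in\operatorname{dom}B$, both tending to $x$, such that
$$Aa_\nu+Bb_\nu\to y,\qquad \|a_\nu+\nu Aa_\nu-b_\nu\|=o(\sqrt\nu)\qquad(\nu\to0).$$

Each property defines a linear subspace of $H\times H$. For skew-adjoint $A$, the limit in (T) is equivalent to
$$\tau^{-1}\big(e^{\tau A}-e^{-\tau B}\big)u_\tau\to y. \tag{2.3}$$
Property (V) holds in particular if $b_\nu\to x$ and $(A_\nu+B)b_\nu\to y$: take $a_\nu=J^A_\nu b_\nu$.

**Proposition 2.3.** *Let $A,B,C,D$ be generators.*

(i) *If $(x,Cx)$ has property* (T) *for all $x$ in a core of $C$, then $A\underset{T}{+}B=C$.*

(ii) *If $(x,Dx)$ has property* (V) *for all $x$ in a core of $D$, then $A\underset{v}{+}B=D$.*

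(iii) *If $A\underset{v}{+}B=D$, then (1.2) holds.*

**Proof.** Part (i) follows from Theorem 2.1. So does (iii), because $\tau^{-1}(I-J^A_\tau J^B_\tau)=J^A_\tau(A+B_\tau)$ on $\operatorname{dom}A$.

For (ii) we adapt the computation in [1; Theorem 6.1]. Let $(x,y)$ have property (V). Put $\nu=\lambda+\mu$, $a=a_\nu$, $b=b_\nu$, and let $u$ solve $u+A_\lambda u+B_\mu u=x+y$. Set
$$p=A_\lambda u-Aa,\quad q=B_\mu u-Bb,\quad \alpha=a+\lambda Aa-x,\quad\beta=b+\mu Bb-x .$$
Then $p+q=x-u+o(1)$ and $\alpha,\beta\to0$. Also
$$\alpha-\beta=(a+\nu Aa-b)-\mu(Aa+Bb)=o(\sqrt\nu).$$
Adding the monotonicity inequalities for $A$ and $B$ gives
$$\operatorname{Re}\langle p+q,u-x\rangle\ge\lambda\|p\|^2+\mu\|q\|^2+\operatorname{Re}\langle p,\alpha\rangle+\operatorname{Re}\langle q,\beta\rangle .$$
If $\lambda\ge\nu/2$, the right side is at least $\operatorname{Re}\langle p+q,\beta\rangle-\|\alpha-\beta\|^2/(2\nu)$. If $\mu\ge\nu/2$, the same holds with $\alpha$ and $\beta$ exchanged. Hence $\|u-x\|^2\le o(1)(1+\|u-x\|)$, so $u\to x$ and $(x,y)\in A\underset{v}{+}B$. The variational sum is closed and monotone, and $D$ is maximal, so they are equal. □

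**Remark 2.4.** Let $A,B,\Theta$ be skew-adjoint, with $\Theta$ bounded. Replacing $(A,B)$ by $(A+\Theta,B-\Theta)$ changes neither property. This is immediate for (V). For (T), Duhamel's formula shows that $\tau^{-1}(e^{\tau(A+\Theta)}-e^{\tau A})u_\tau$ and $\tau^{-1}(e^{-\tau(B-\Theta)}-e^{-\tau B})u_\tau$ both tend to $\Theta x$, and these terms cancel in (2.3).

## 3. The case of damped schemes: the limit is $A\underset{v}{+}B$

A Borel function $r:\mathbb R\to\mathbb C$ is a *damped scheme* if, for some $\delta>0$,
$$r(s)=1-is+O(s^2)\ \text{ near }0,\qquad |r(s)|\le1-\delta\min(s^2,1)\ \text{ on }\mathbb R .$$
Examples are $(1+is)^{-1}$ and $e^{-is-\alpha s^2}$ with $\alpha>0$. Product formulas with modified factors are known for nonnegative operators [7], [5]. The next result makes no sign assumption.

**Theorem 3.1.** *Let $A=iL$ and $B=iK$, with $L,K$ self-adjoint. Suppose that $D=A\underset{v}{+}B$ is a conservative generator. Then, for every damped scheme $r$,*
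$$\big(r(tL/n)\,r(tK/n)\big)^n\to e^{-tD}.$$

**Proof.** Let $x\in\operatorname{dom}D$ and $y=Dx$. As $\tau\to0$ there are $b\to x$ such that $a^*:=A_\tau b$ and $b^*:=Bb$ satisfy $a^*+b^*\to y$. Put $a=b-\tau a^*$, so that $a^*=Aa$. By skew-adjointness,
$$\tau\|a^*\|^2=\operatorname{Re}\langle a^*+b^*,b\rangle\to\operatorname{Re}\langle y,x\rangle=0 .$$
Thus $\tau a^*$ and $\tau b^*$ are $o(\sqrt\tau)$.

The function $\rho(s)=(1-r(s))^{-1}-(is)^{-1}$, with $\rho(0)=0$, is bounded. Write $r_A=r(\tau L)$, $r_B=r(\tau K)$, $F=r_Ar_B$, and
$$v'=a+\tau\rho(\tau L)a^*,\qquad v=b+\tau\rho(\tau K)b^*,\qquad d=v'-r_Bv .$$
Then $(I-r_A)v'=\tau a^*$ and $(I-r_B)v=\tau b^*$. It follows that $d=o(\sqrt\tau)$ and
$$(I-F)v=\tau(a^*+b^*)-(I-r_A)d .$$
Let $u+\tau^{-1}(I-F)u=x+y$ and $e=u-v$. Since $1-|r|^2\ge2\delta'|1-r|^2$ for some $\delta'>0$,
$$\operatorname{Re}\langle(I-F)e,e\rangle\ge\tfrac12\big(\|e\|^2-\|r_A^*e\|^2\big)\ge\delta'\|(I-r_A^*)e\|^2 .$$
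Therefore
$$\|e\|^2+\frac{\delta'}{\tau}\|(I-r_A^*)e\|^2\le o(1)\|e\|+\frac1\tau\|d\|\,\|(I-r_A^*)e\| .$$
So $e\to0$ and $u\to x$, and Theorem 2.1 applies. □

## 4. The case of the exponential scheme: two arbitrary sums

**Theorem 4.1.** *Let $L\ge0$ be a self-adjoint operator on $H$ whose spectrum contains a half-line. Let $C$ be a conservative generator, $D$ a generator, and $0<\eta<1$. There is a self-adjoint operator $M$, with the same form domain as $L$, such that*
$$-\eta(L+I)\le M-L\le\eta(L+I)$$
*in the sense of forms, and such that $A=iL$ and $B=-iM$ satisfy*
$$A\underset{T}{+}B=C,\qquad A\underset{v}{+}B=D .$$

The proof is a rearrangement of a series, as in Riemann's theorem. We couple low energies to blocks of high energy $h$, through a large parameter $\gamma$. Eliminating a block by a Schur complement contributes a small matrix $Z$ to the sum. The Trotter product with step $\tau$ retains this contribution roughly when $h<1/\tau$. The Yosida approximation of index $\nu$ retains it roughly when $h/\gamma<\nu^{-1/2}$. Using two kinds of $\gamma$ makes the two procedures add the same matrices in different orders.

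### 4.1. Construction of $M$

Put $\varepsilon=1/100$, $s_j=\sqrt j$ and $h_j=e^{s_j}$. There are at most $s^2$ indices $j\ge1$ with $s_j\le s$. For $\alpha>0$ we have $\sum_{s_j>s}e^{-\alpha s_j}=O(se^{-\alpha s})$ as $s\to\infty$.

**a) Reduction to point spectrum.** Suppose the spectrum contains $[\ell_0,\infty)$. Let $f=h_j$ on the disjoint intervals $[\ell_0+h_j,\ell_0+h_j+1)$, $j\ge1$, and $f(\lambda)=\lfloor\lambda\rfloor+1$ elsewhere. Then $f(L)-L$ is bounded.

We shall verify (T) and (V) for a pair $(if(L),-i(f(L)-S))$, where $S$ is an arbitrarily small form. By Remark 2.4 they then hold for $(iL,-i(L-S))$. So we may assume that $L\ge I$, that $L$ has an orthonormal basis of eigenvectors, and that every $h_j$ is an eigenvalue of infinite multiplicity.

**b) The blocks.** Let $d_0=1$ and $d_j=5d_{j-1}+1$. Choose subspaces $F_j\subset\ker(L-h_j)$ of dimension $4d_{j-1}$. Choose an orthonormal eigenbasis $e_0,e_1,\dots$ of the orthogonal complement of $\bigoplus F_j$. Let $P_n$ be the orthogonal projection onto
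$$E_n:=\operatorname{span}(e_0,\dots,e_n)\oplus F_1\oplus\dots\oplus F_n .$$
Then $\dim E_n=d_n$, $P_n$ commutes with $L$, and $P_n\to I$ strongly. For $k=1,\dots,4$, fix partial isometries $U_{jk}$ with initial space $E_{j-1}$, whose ranges are orthogonal and span $F_j$. We say that $W$ is *supported in* $E_n$ if $W=P_nWP_n$.

**c) Approximation of $C$ and $D$.** Take a sequence spanning a core of $D$, and let $\Pi_l$ project onto the span of its first $l$ terms. The operators $\Pi_lD\Pi_l$ are monotone and of finite rank, and they converge to $D$ on this core. Each is the norm limit of its compressions to the spaces $E_n$, which are again monotone. The same applies to $C$, with skew-adjoint approximations.

After inserting zeros at the start and repeating terms, we obtain self-adjoint $C_n,D_n$ and $V_n\ge0$. They vanish for $n=1$, are supported in $E_{n-1}$, and satisfy
$$iC_nx\to Cx\ \text{ on a core of }C,\qquad (iD_n+V_n)x\to Dx\ \text{ on a core of }D. \tag{4.4}$$

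**d) The series.** Put
$$\gamma_{j2}=h_j^{2\varepsilon},\qquad\gamma_{jk}=h_j^{\varepsilon}\ \ (k\ne2),\qquad\omega=2(1-\varepsilon),\qquad\kappa=\frac{1-\varepsilon}{1-2\varepsilon}>1 .$$
We construct three paths $\Phi,\Psi,V$ of self-adjoint finite rank operators, vanishing on an interval $[0,T_1]$. They determine
$$Y(s)=\sum_{l\ge1}(\Psi-\Phi)(\kappa^{-l}s),\qquad X(s)=\Phi(s)-Y(s),$$
which satisfy
$$X(s)+Y(s)=\Phi(s),\qquad X(s)+Y(\kappa s)=\Psi(s). \tag{4.5}$$
They also determine
$$Z_{j1}=X(s_j)-X(s_{j-1}),\qquad Z_{j2}=Y(s_j)-Y(s_{j-1}),\qquad Z_{j3}=-Z_{j4}=\frac{\omega V(s_j)}{2\pi s_j},$$
$$R_j=\sum_k(I-\gamma_{jk}U_{jk})Z_{jk}(I-\gamma_{jk}U_{jk}^*),\qquad G_n=\sum_{j\le n}R_j .$$

Take $T_1\ge\max(2,\|LP_3\|)$, so that $G_1=0$. Suppose the paths are defined on $[0,T_n]$, where $T_n\ge n+1$. Then $G_{n+1}$ is already determined. Set
$$\Phi(T_{n+1})=C_{n+1}+G_{n+1},\qquad\Psi(T_{n+1})=D_{n+1}+G_{n+1},\qquad V(T_{n+1})=V_{n+1},$$
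and interpolate affinely in $\log s$ on $[T_n,T_{n+1}]$. Here $T_{n+1}\ge\max(5T_n,\|LP_{n+3}\|)$ is chosen so large that the derivatives of the three paths have norm at most $1/s$.

By induction, the paths are supported in $E_n$ on $[0,T_n]$, and $Z_{jk}$ is supported in $E_{j-1}$. For the latter, note that $s_j>T_n$ implies $j-1\ge n+1$.

From now on $s\to\infty$, and $n$ is defined by $T_n\le s<T_{n+1}$. For some $\theta\in[0,1]$,
$$\Phi(s)=C(s)+G_n+\theta R_{n+1},\qquad\Psi(s)=D(s)+G_n+\theta R_{n+1}, \tag{4.6}$$
where $C(s)=(1-\theta)C_n+\theta C_{n+1}$, and $D(s)$ and $V(s)$ are the corresponding convex combinations. These three operators are supported in $E_n$. We also have
$$n\le s,\qquad\|LP_{n+2}\|\le s,\qquad Z_{jk}\text{ is supported in }E_{n+2}\text{ if }s_j\le5s. \tag{4.7}$$

The sum defining $Y(s)$ has $O(\log s)$ nonzero terms, each with derivative of norm at most $2/s$. Hence $\|X'(s)\|+\|Y'(s)\|=O(s^{-1}\log s)$. Also $\|V(s)\|\le\log s$. In particular $\|Z_{jk}\|\le z_0$ for an absolute constant $z_0$, and
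$$\sum_{s_j\le s}Z_{j1}=X(s)+o(1),\qquad\sum_{s_j\le s}Z_{j2}=Y(s)+o(1). \tag{4.8}$$
Moreover,
$$\sum_j\min\big(\|Z_{jk}\|,e^{-|s_j-s|}\big)\to0\qquad(k=1,2). \tag{4.9}$$
Indeed, the terms with $|s_j-s|\le s^{1/4}$ contribute $O(s^{-3/4}\log s)$, and the others contribute $O(se^{-s^{1/4}})$.

**e) The operator.** Define
$$S_j=\sum_kZ_{jk}-R_j=\sum_k\Big[\gamma_{jk}\big(U_{jk}Z_{jk}+Z_{jk}U_{jk}^*\big)-\gamma_{jk}^2U_{jk}Z_{jk}U_{jk}^*\Big]. \tag{4.10}$$
Let $Q=\operatorname{dom}L^{1/2}$ and $\|u\|_Q=\|L^{1/2}u\|\ge\|u\|$. Since $\|U_{jk}^*u\|\le h_j^{-1/2}\|u\|_Q$,
$$|\langle S_ju,v\rangle|\le12z_0\,h_j^{-0.46}\|u\|_Q\|v\|_Q. \tag{4.11}$$
Also $S_j=0$ if $s_j\le T_1$. By taking $T_1$ large, we make the form $S=\sum_jS_j$ and all its partial sums as small on $Q$ as required, and in any case of norm at most $1/2$.

The KLMN theorem [13; Theorem X.17] then defines a self-adjoint operator $M=L-S$ with form domain $Q$. It satisfies $\frac12L\le M\le\frac32L$, and so does $M_J=L-\sum_{j\le J}S_j$. The groups $e^{itM}$ and $e^{itM_J}$ are therefore bounded on $Q$, uniformly in $t$ and $J$.

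**f) Test vectors.** Let $x\in H$. For $j>n$, let $\Gamma_{jk}$ be operators on $E_{j-1}$ of norm at most $2$. The recursion
$$P_nu=P_nx,\qquad\gamma_{jk}U_{jk}^*u=\Gamma_{jk}P_{j-1}u\quad(j>n) \tag{4.12}$$
defines a vector $u\in E_n\oplus\bigoplus_{j>n}F_j$, because $\|(P_j-P_{j-1})u\|\le8h_j^{-\varepsilon}\|P_{j-1}u\|$ and $\sum h_j^{-\varepsilon}<\infty$. The same estimate shows that $u\to x$ as $n\to\infty$, uniformly in the choice of the $\Gamma_{jk}$.

In computations on a single block we omit the indices $j,k$.

### 4.2. The Trotter–Lie sum

**Lemma 4.2.** *Let $\tau=e^{-s}$. For each $x\in H$ there are $u_\tau\to x$ such that*
$$\tau^{-1}\big(e^{i\tau L}-e^{i\tau M}\big)u_\tau=ie^{i\tau L}C(s)x+o(1).$$

**Proof.** Let $J=\lfloor25s^2\rfloor$ and $\sigma_j=\tau^{-1}\int_0^\tau e^{-ith_j}dt$. Then
$$|1-\sigma_j|\le\tau h_j/2,\qquad|\sigma_j|\le\min\big(1,2/(\tau h_j)\big). \tag{4.13}$$
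Define $u=u_\tau$ by (4.12), with $\Gamma_{jk}=\sigma_jI$ for $j\le J$ and $\Gamma_{jk}=0$ for $j>J$. By (4.7) and (4.13), $\|Lu\|=O(1/\tau)$. Hence $\|u\|_Q^2=O(1/\tau)$.

We first remove the blocks with $j>J$. The vector $u$ lies in $E_J$, which is invariant under $M_J$. Differentiating $\langle e^{itM}u,e^{itM_J}u\rangle$ and using (4.11), we obtain
$$\big\|(e^{i\tau M}-e^{i\tau M_J})u\big\|^2=O\Big(\tau\|u\|_Q^2\sum_{j>J}h_j^{-0.46}\Big)=O(s\tau^{2.3})=o(\tau^2).$$

The operator $W=\sum_{j\le J}S_j$ has norm $O(s^2\tau^{-1/5})$, so $\tau\|W\|^2\to0$. Duhamel's formula gives, in operator norm,
$$\tau^{-1}\big(e^{i\tau L}-e^{i\tau M_J}\big)=ie^{i\tau L}\,\overline W+o(1),\qquad\overline W=\frac1\tau\int_0^\tau e^{-itL}We^{itL}\,dt .$$
By (4.7), $\|Z_{jk}(e^{itL}-I)\|\le z_0\tau s$ for $j\le J$ and $|t|\le\tau$. Therefore, up to $O(s^3\tau^{9/10})$, the operator $\overline W$ is the sum over $j\le J$ and $k$ of
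$$\gamma\big(\sigma UZ+\bar\sigma ZU^*\big)-\gamma^2UZU^* .$$
For $j>n$, (4.12) shows that this operator maps $u$ to $|\sigma|^2Zu$. For $j\le n$ we have $\sigma_j=1+O(\tau s)$ and $\gamma_{jk}\le s$, and we use (4.10). As $Z_{j3}+Z_{j4}=0$, the result is
$$\overline Wu=\sum_{j\le J}|\sigma_j|^2(Z_{j1}+Z_{j2})u-G_nu+o(1).$$

By (4.13), $|\sigma_j|^2$ differs from the indicator of $\{s_j\le s\}$ by at most $2e^{-|s_j-s|}$. So (4.9), (4.8) and (4.5) yield
$$\overline Wu=(\Phi(s)-G_n)u+o(1).$$
Finally, for $j=n+1$ we have $Z(I-\gamma U^*)u=(1-\sigma)Zu=O(\tau s)$, whence $R_{n+1}u\to0$. Since $C(s)u=C(s)x$, the lemma follows from (4.6). □

### 4.3. The variational sum

Let $\nu=e^{-\omega s}$, and put
$$\xi_{jk}=\frac{\nu h_j^2}{\gamma_{jk}^2},\qquad\zeta_{jk}=\frac{i\xi_{jk}}{1+i\nu h_j}.$$
Thus $\xi_{jk}=e^{\omega(s_j-s)}$ for $k\ne2$, whereas $\xi_{j2}=e^{2(1-2\varepsilon)(s_j-\kappa s)}$. For small $\nu$ and all real $z$ with $|z|\le z_0$,
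$$|z+\zeta_{jk}|\ge\tfrac12\max(|z|,|\zeta_{jk}|). \tag{4.14}$$
Indeed, if $\nu h_j\le1$, then $\arg\zeta_{jk}\in[\pi/4,\pi/2]$. Otherwise $|\zeta_{jk}|\ge h_j^{1-4\varepsilon}/\sqrt2\ge2z_0$.

**Lemma 4.3.** *In operator norm,*
$$\Sigma_\nu:=\sum_{j,k}Z_{jk}^2(Z_{jk}+\zeta_{jk})^{-1}=\Psi(s)-iV(s)+o(1).$$

**Proof.** We first replace $\zeta$ by $i\xi$. For $s_j>3s/2$, both numbers have modulus at least $\frac12e^{s_j/2}$, so these terms contribute $o(1)$ with either choice. For each of the remaining $O(s^2)$ terms, (4.14) bounds the change by $2z_0\nu h_j\le2z_0e^{-0.48s}$.

Consider $k=1,2$. For real $z$,
$$\Big|\frac{z^2}{z+i\xi}-z\Big|\le\min(|z|,\xi),\qquad\Big|\frac{z^2}{z+i\xi}\Big|\le\min\Big(|z|,\frac{z^2}\xi\Big).$$
We use the first bound when $\xi\le1$ and the second when $\xi>1$. Apply (4.8) and (4.9) at $s$ for $k=1$, and at $\kappa s$ for $k=2$. These two families contribute $X(s)+Y(\kappa s)+o(1)$, which is $\Psi(s)+o(1)$ by (4.5).

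The families $k=3,4$ together contribute
$$-i\sum_jg\big(Z_{j3},e^{\omega(s_j-s)}\big),\qquad g(z,\xi)=\frac{2z^2\xi}{z^2+\xi^2}.$$
Since $g\le2\min(\xi,z^2/\xi)$, we may restrict the sum to $|s_j-s|\le s^{1/4}$. The identity
$$Z^2(Z+i\xi)^{-1}=Z-i\xi-\xi^2(Z+i\xi)^{-1}$$
shows that $g(\cdot,\xi)$ is $4$-Lipschitz on self-adjoint operators. There are $O(s^{5/4})$ terms left, and in each of them $Z_{j3}$ is within $O(s^{-7/4}\log s)$ of $Z_*=\omega V(s)/(2\pi s)$. So we may replace $Z_{j3}$ by $Z_*$.

Let $z\ge0$ be an eigenvalue of $Z_*$, so that $z=O(s^{-1}\log s)$. As a function of the real variable $j$, the summand is unimodal and bounded by $z$. Comparison with an integral gives, uniformly in $z$,
$$\sum_{|s_j-s|\le s^{1/4}}g\big(z,e^{\omega(s_j-s)}\big)=\int_{|t|\le s^{1/4}}g(z,e^{\omega t})\,2(s+t)\,dt+O(z)=\frac{2\pi sz}\omega+o(1),$$
because $\int_{\mathbb R}g(z,e^{\omega t})\,dt=\pi z/\omega$. These two families therefore contribute $-iV(s)+o(1)$. □

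**Lemma 4.4.** *For each $x\in H$ there are $b_\nu\in\operatorname{dom}B$ with $b_\nu\to x$ and*
$$(A_\nu+B)b_\nu=\big(iD(s)+V(s)\big)x+o(1).$$

**Proof.** Define $b=b_\nu$ by (4.12), with $\Gamma=Z(Z+\zeta)^{-1}$. This is allowed by (4.14). For $h_j>1/\nu$ we have $\|U_{jk}^*b\|=O(\gamma_{jk}/h_j)$, so $b\in Q$. As maps from $Q$ into its dual,
$$A_\nu+B=i(S-\Lambda),\qquad\Lambda=i\nu L^2(I+i\nu L)^{-1}.$$
On the range of $U_{jk}$, the operator $\Lambda$ is the scalar $\gamma^2\zeta$. For $j>n$, the choice of $\Gamma$ gives
$$\big[\gamma(UZ+ZU^*)-\gamma^2UZU^*-\gamma^2\zeta UU^*\big]b=Z^2(Z+\zeta)^{-1}b .$$
Summing and using (4.10), we find
$$(S-\Lambda)b=\sum_{j\le n,\,k}Z_{jk}b-G_nb-\Lambda P_nx+\sum_{j>n,\,k}Z_{jk}^2(Z_{jk}+\zeta_{jk})^{-1}b .$$
The right side belongs to $H$. Since $A_\nu$ is bounded, $b\in\operatorname{dom}B$.

By (4.7), $\Lambda P_nx=O(\nu s^2)$. For $j\le n$, (4.14) gives $\|Z-Z^2(Z+\zeta)^{-1}\|\le2|\zeta|\le2\nu s^2$. Hence
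$$(S-\Lambda)b=(\Sigma_\nu-G_n)b+o(1).$$
For $j=n+1$ we have $Z(I-\gamma U^*)b=\zeta Z(Z+\zeta)^{-1}b=O(\nu s^2)$, so $R_{n+1}b\to0$. Lemma 4.3 and (4.6) now give $(S-\Lambda)b=(D(s)-iV(s))x+o(1)$. □

**Proof of Theorem 4.1.** By (4.4), Lemma 4.2 and (2.3), the pairs $(x,Cx)$ have property (T) on a core of $C$. By (4.4) and Lemma 4.4, the pairs $(x,Dx)$ have property (V) on a core of $D$. Step a) transfers both properties to the original operator $L$, and Proposition 2.3 applies. □

**Remark 4.5.** Either procedure can succeed while the other fails. The two test vector lemmas do not use (4.4), so we may let one of the sequences alternate.

Take $V_n=0$ and $D_n=(-1)^nP_{n-1}$ for $n\ge2$. Lemma 4.4 at $s=T_n$ shows that every point of $A\underset{v}{+}B$ is monotonically related to both $iI$ and $-iI$. So the graph of the variational sum is $\{(0,0)\}$, although $A\underset{T}{+}B=C$.

Take instead $C_n=(-1)^nP_{n-1}$ for $n\ge2$. By Theorem 2.1, the Trotter products approach $e^{-it}I$ along one sequence of steps and $e^{it}I$ along another, although $A\underset{v}{+}B=D$.

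## 5. An example: the Dirac equation

The two sums can also differ for a differential operator and a potential whose domains have a dense intersection. Let $H=L^2(\mathbb R;\mathbb C^2)$ and $c>0$. Put
$$w(x)=\max\big(1,\log(1/|x|)\big)^c,\qquad m(x)=-\frac{w'(x)}{w(x)}=\frac{c}{x\log(1/|x|)}\,\mathbf 1_{\{|x|<1/e\}},$$
$$A(u_1,u_2)=(u_1',-u_2'),\qquad B(u_1,u_2)=(mu_2,-mu_1).$$
Both operators are skew-adjoint on their maximal domains. Write
$$u=p\,\phi+q\,\psi,\qquad\phi=w\,(1,1),\qquad\psi=w^{-1}(1,-1).$$
Away from the origin, the formal sum is
$$\mathcal Tu=p'w\,(1,-1)+q'w^{-1}(1,1). \tag{5.15}$$
Let $\mathcal D$ be the set of $u\in H\cap H^1_{\rm loc}(\mathbb R\setminus\{0\})$ with $\mathcal Tu\in H$. Since $w^{\pm1}\in L^2_{\rm loc}$, the derivatives $p',q'$ are then integrable near $0$. So the limits $p(0\pm)$ and $q(0\pm)$ exist.

**Theorem 5.1.** *For every $c>0$, both sums are generators, and both are restrictions of $\mathcal T$ to subspaces of $\mathcal D$. The sum $A\underset{T}{+}B$ is given by*
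$$p(0+)=p(0-),\qquad q(0+)=q(0-). \tag{5.16}$$
*The sum $A\underset{v}{+}B$ is given by*

(i) *the conditions (5.16), if $c<1/2$;*

(ii) *$p(0+)=p(0-)$ and $q(0+)-q(0-)=-\frac\pi2\,p(0)$, if $c=1/2$;*

(iii) *$p(0+)=p(0-)=0$, if $c>1/2$.*

In case (ii) the origin absorbs. In case (iii) both sums are skew-adjoint, but only the variational sum decouples the two half-lines.

**Proof.** **a) The extensions.** Let $\mathcal T_0$ be the restriction of $A+B$ to $H^1$ functions with compact support in $\mathbb R\setminus\{0\}$. Its adjoint is $-\mathcal T$ on $\mathcal D$. By (5.15),
$$\operatorname{Re}\langle\mathcal Tu,u\rangle=2\operatorname{Re}\big[(p\bar q)(0-)-(p\bar q)(0+)\big].$$
Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. The restrictions of $\chi\phi$ and $\chi\psi$ to the two half-lines show that the four boundary values are arbitrary. By von Neumann's extension theory [13; Section X.1], $\overline{\mathcal T_0}$ is defined by the vanishing of all four, and the deficiency indices are $(2,2)$.

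Each set of conditions in the theorem defines a monotone extension of $\overline{\mathcal T_0}$ by two dimensions, and hence a generator. The points of $\mathcal T_0$ have properties (T) and (V), with constant test vectors. It therefore suffices to treat two further vectors in each case.

**b) The Trotter–Lie sum.** The vectors are $\chi\phi$ and $\chi\psi$. The unitary map $(u_1,u_2)\mapsto(u_1,-u_2)$ preserves $A$, changes $c$ into $-c$, and exchanges the roles of $\phi$ and $\psi$. So it is enough to treat $\chi\phi$ for every real $c$. The Trotter product is a quantum walk, and we use a zero mode of the kind familiar in that setting [10].

Let $\ell=\log(1/\tau)$, $\delta=\ell^{-1/2}$ and $\Omega=\{x:\operatorname{dist}(x,\tau\mathbb Z)\ge\delta\tau\}$. On $\Omega$ we have $\tau|m|\le|c|\delta$. Set $g=0$ outside $\Omega$, and on $\Omega$ put
$$\varrho=\frac{1-\tan(\tau m/2)}{1+\tan(\tau m/2)},\qquad g(x)=\prod_{k\ge1}\varrho(x-k\tau).$$
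Then $g(x+\tau)=\varrho(x)g(x)$, and the rotation $e^{-\tau B}$ sends $(1,\varrho)$ to $(\varrho,1)$. Hence $u(x)=(g(x),g(x+\tau))$ satisfies, pointwise,
$$e^{-\tau B}u=(g(x+\tau),g(x))=e^{\tau A}u .$$

We claim that $g\to w$ in $L^2_{\rm loc}$. The function $|m|$ is nonincreasing in $|x|$. On each half-line, its Riemann sums along $x+\tau\mathbb Z\subset\Omega$ therefore differ from the corresponding integrals by $O(\delta)$. The two points $x_-<0<x_+$ of this lattice nearest to $0$ satisfy $\delta\tau\le|x_\pm|\le\tau$, so $w(x_+)/w(x_-)\to1$. Thus, uniformly on $\Omega$,
$$\tau\sum_{k\ge1}m(x-k\tau)=-\log w(x)+o(1),\qquad\tau^2\sum_{k\ge1}m(x-k\tau)^2=O(\delta\log\ell).$$
Since $\log\varrho=-\tau m+O(\tau^2m^2)$, we get $g=(1+o(1))\,w\mathbf 1_\Omega$, which proves the claim.

It follows that $\chi u\to\chi\phi$, and
$$\frac{e^{\tau A}-e^{-\tau B}}\tau(\chi u)=\Big(\frac{\chi(x+\tau)-\chi(x)}\tau\,g(x+\tau),\ \frac{\chi(x-\tau)-\chi(x)}\tau\,g(x)\Big)\to\mathcal T(\chi\phi).$$
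This is property (T).

In the remaining steps we write $\nu=\epsilon\ell$, where now $\ell=\log(1/\epsilon)$ and $\epsilon\to0$.

**c) The case $c<1/2$.** By the symmetry used in b), it suffices to treat $\chi\phi$ for every real $c<1/2$. Take
$$a=\chi\,w\big(\max(|x|,\epsilon)\big)\,(1,1),\qquad b=\chi\phi\,\mathbf 1_{\{|x|>\epsilon\}} .$$
Then $a,b\to\chi\phi$ and $Aa+Bb=\mathcal T(\chi\phi)$. Also $\|a-b\|^2=4\epsilon\ell^{2c}$ and $\|Aa\|^2=O(\ell^{2c-2}/\epsilon)$. Hence $\nu^{-1}\|a+\nu Aa-b\|^2=O(\ell^{2c-1})\to0$, and (V) holds.

**d) The case $c>1/2$.** The vectors are $\chi\psi\mathbf 1_{\{x>0\}}$ and $\chi\psi\mathbf 1_{\{x<0\}}$. We treat the first; the second is handled in the same way on the other half-line. Let $a=\chi\alpha\,(1,-1)$ and $b=\chi\beta\,(1,-1)$. Here $\alpha=\beta=0$ for $x\le0$, $\alpha=\beta=1/w$ for $x\ge\epsilon$, and
$$\alpha(x)=\frac x{\epsilon\ell^c},\qquad\beta(x)=\frac{x\log(1/x)}{c\,\epsilon\ell^c}\qquad(0<x<\epsilon).$$
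Since $\alpha'=m\beta$, we have $Aa+Bb=\mathcal T(\chi\psi\mathbf 1_{\{x>0\}})$. Both $a$ and $b$ tend to $\chi\psi\mathbf 1_{\{x>0\}}$. Also $\|a-b\|^2=O(\epsilon\ell^{2-2c})$ and $\|Aa\|^2=O(\ell^{-2c}/\epsilon)$. Hence $\nu^{-1}\|a+\nu Aa-b\|^2=O(\ell^{1-2c})\to0$.

**e) The case $c=1/2$.** Step c), applied with $-c$, covers $\chi\psi$. It remains to treat $v=\chi\big(\phi-\frac\pi2\psi\mathbf 1_{\{x>0\}}\big)$. Put
$$\tilde m=\frac m{1+\nu^2m^2},\qquad\vartheta=\frac{\nu m^2}{1+\nu^2m^2},\qquad\tilde w(x)=\exp\int_{|x|}^\infty\tilde m .$$
Then $B_\nu u=\tilde m\,(u_2,-u_1)+\vartheta u$. Also $1\le\tilde w\le w$, and $\tilde w\to w$ pointwise. The function $u=p\tilde w\,(1,1)+q\tilde w^{-1}(1,-1)$ solves $(A+B_\nu)u=0$ when
$$p'=-\vartheta\tilde w^{-2}q,\qquad q'=-\vartheta\tilde w^2p. \tag{5.17}$$
We take the solution with $(p,q)=(1,0)$ for $x\le-1$.

In the variable $y=x/\epsilon$, the function $k(y)=\nu m(\epsilon y)$ tends to $1/(2y)$. It satisfies $|k(y)|\le(1+\log|y|)/|y|$ for $|y|\ge1$, and
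$$\tilde m\,dx=\frac1\ell\,\frac{k\,dy}{1+k^2},\qquad\vartheta\,dx=\frac1\ell\,\frac{k^2\,dy}{1+k^2}.$$
Consequently
$$\log\frac{\tilde w(0)}{w(\epsilon)}=\frac1\ell\Big(\int_0^1\frac{k\,dy}{1+k^2}-\int_1^\infty\frac{k^3\,dy}{1+k^2}\Big)=O(1/\ell),\qquad0\le\log\frac{\tilde w(0)}{\tilde w(\epsilon y)}\le\frac{|y|}{2\ell}.$$
As $w(\epsilon)^2=\ell$, the functions $\tilde w(\epsilon y)^2/\ell$ converge boundedly to $1$. By dominated convergence, the measures $\vartheta\tilde w^2dx$ concentrate at $0$, with total mass tending to $\int(1+4y^2)^{-1}dy=\pi/2$. On the other hand, $\int\vartheta\tilde w^{-2}dx=O(1/\ell)$.

Gronwall's lemma now bounds $p$ and $q$ uniformly. By (5.17), $p\to1$ uniformly and $q\to-\frac\pi2\mathbf 1_{\{x>0\}}$ for $x\ne0$. Thus $a=\chi u\to v$, and
$$(A+B_\nu)a=\chi'\,(u_1,-u_2)\to\mathcal Tv .$$
With $b=J^B_\nu a$ we have $a+\nu Aa-b=\nu(A+B_\nu)a=O(\nu)$, so (V) holds. Proposition 2.3 completes the proof. □

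**Remark 5.2.** The operator $M$ of Theorem 4.1 is not a potential. We do not know whether the two sums can both be generators and differ for $A=-i\Delta$ and $B=iV$, with $V$ a real function.

## References

[1] H. Attouch, J.-B. Baillon, M. Théra: Variational sum of monotone operators, J. Convex Anal. 1, 1–29, 1994.

[2] H. Brézis: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[3] P. R. Chernoff: Product formulas, nonlinear semigroups, and addition of unbounded operators, Mem. Amer. Math. Soc. 140, 1974.

[4] S. N. Ethier, T. G. Kurtz: Markov Processes: Characterization and Convergence, Wiley, 1986.

[5] P. Exner, H. Neidhardt, V. A. Zagrebnov: Remarks on the Trotter–Kato product formula for unitary groups, Integral Equations Operator Theory 69, 451–478, 2011.

[6] Y. García, M. Lassonde: Representable monotone operators and limits of sequences of maximal monotone operators, Set-Valued Var. Anal. 20, 61–73, 2012.

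[7] T. Ichinose: A product formula and its application to the Schrödinger equation, Publ. Res. Inst. Math. Sci. 16, 585–600, 1980.

[8] G. W. Johnson, M. L. Lapidus: The Feynman Integral and Feynman's Operational Calculus, Oxford University Press, 2000.

[9] T. Kato, K. Masuda: Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals, J. Math. Soc. Japan 30, 169–178, 1978.

[10] T. Kitagawa, M. S. Rudner, E. Berg, E. Demler: Exploring topological phases with quantum walks, Phys. Rev. A 82, 033429, 2010.

[11] M. L. Lapidus: Product formula for imaginary resolvents with application to a modified Feynman integral, J. Funct. Anal. 63, 261–275, 1985.

[12] E. Nelson: Feynman integrals and the Schrödinger equation, J. Math. Phys. 5, 332–343, 1964.

[13] M. Reed, B. Simon: Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness, Academic Press, 1975.

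[14] H. F. Trotter: On the product of semi-groups of operators, Proc. Amer. Math. Soc. 10, 545–551, 1959.
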